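\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Estimating the Reference Point of an Explosive Riemannian Autoregression: Rigidity and Quarter Pinching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riemannian autoregressive process is a linear autoregression in the tangent space at a reference point $\mu$, observed through the exponential map. This paper asks on which Hadamard manifolds $\mu$ can be estimated from one trajectory when the coefficient satisfies $\phi>1$ and the noise law is unknown. On the universal cover of a compact nonpositively curved manifold, a consistent estimator exists if and only if the metric is flat. Next, suppose that the sectional curvature lies in $[-\kappa^2,-1]$ and that the curvature tensor has two bounded covariant derivatives. Then no consistent estimator exists in dimension two, or in higher dimensions when $\kappa<2$. These impossibility results already hold for known $\phi$ and Gaussian noise of unknown covariance. The threshold $\kappa=2$ is exact. In every dimension at least three we construct such a manifold with curvature in $[-4,-1]$, together with an estimator that is strongly consistent for all $\phi>1$ and all centred noise laws with a density and finite variance.
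\end{abstract}

\section{Introduction}

Time series of shapes, covariance matrices and probability distributions take values in curved spaces. Autoregressive models for such data have been proposed on matrix manifolds \citep{Fiori}, on spheres \citep{ZM} and on Hadamard spaces \citep{BS}. The Riemannian autoregressive (R-AR) model of \cite{AP} is
\begin{equation}\label{eq:model}
\log_\mu X_n=\phi\log_\mu X_{n-1}+\varepsilon_n .
\end{equation}
For $\abs\phi<1$ on a Hadamard manifold, $\mu$ is the Fr\'echet mean of the stationary law, and the sample Fr\'echet mean is strongly consistent. Central limit theorems for stationary manifold-valued Markov chains were later obtained by \cite{Abu}.

The explosive regime is well understood in Euclidean space; see \cite{And}, \cite{Nie} and \cite{Blu}. There, $\mu$ is determined by the intercept and can be estimated consistently. On manifolds, \cite{AP} recover $\abs\phi>1$ from the growth of $d(X_n,p)$. They leave the estimation of $\mu$ as an open problem, and suggest choosing the base point that minimises the residuals in \eqref{eq:model}.

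This paper addresses that problem for $\phi>1$ and unknown noise law, on manifolds of variable curvature. It makes two main contributions. The first is a rigidity theorem: among Hadamard manifolds that cover a compact manifold, only Euclidean space admits a consistent estimator of $\mu$ (Theorem~\ref{thm:rigid}). On all the others, residual minimisation fails, and so does every other method.

This might suggest that negative curvature always prevents estimation. The second contribution shows that it does not, and locates the boundary exactly (Theorem~\ref{thm:pinch}). Consider the Hadamard manifolds of dimension $d\ge2$ with bounded geometry and curvature in $[-\kappa^2,-1]$. One of them admits a consistent estimator if and only if $d\ge3$ and $\kappa\ge2$.

The mechanism is as follows. An explosive trajectory converges to a point at infinity, and its $n$th observation explores the sphere of directions at the scale $\phi^{-n}$. Changing the base point distorts this sphere. If the distortion approaches a linear map quickly enough at small scales, a change of noise covariance absorbs it. If it approaches a linear map too slowly, residuals computed at a wrong base point are detectably nonstationary.

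The question is thus tied to the regularity of horospherical foliations, and we borrow from that theory. The role of strict quarter pinching in their $C^1$ regularity is due to \cite{HP}, and our bunching condition is modelled on those studied by \cite{Has}. With a compact quotient and no pinching, the distortion need not be differentiable. We then move the base point along the fast stable manifolds of \cite{Pes}, and prove differentiability in the one direction that the trajectory selects. The probabilistic step uses a prior in the manner of \cite{Doob} and a likelihood ratio argument in the manner of \cite{Kak}.

Section~2 collects the background. Section~3 describes the model and states the main theorems. Section~4 proves the impossibility results, and Section~5 constructs the quarter-pinched example and its estimator. Section~6 discusses open questions. Three technical proofs are given in the appendix.

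\section{Geometric and Probabilistic Background}

\subsection{Hadamard manifolds and Jacobi fields}

Throughout, $M$ is a $d$-dimensional Hadamard manifold: it is smooth, complete and simply connected, with sectional curvature $\sec\le0$. The standard facts below can be found in \cite{Bal95} and \cite{HI}. Each $\log_p$ is a $1$-Lipschitz diffeomorphism onto $T_pM$. We write $SM$ for the unit tangent bundle, $\gamma_u$ for the geodesic with initial velocity $u$, and $g^t$ for the geodesic flow. The letter $C$ denotes constants that may change from line to line.

For a unit vector $v$ at $\mu$, let $b_v$ be the Busemann function of $\gamma_v$, with $b_v(\mu)=0$. It is $C^2$, and $v_p=-\operatorname{grad}b_v(p)$ is the unique unit vector at $p$ asymptotic to $v$. Suppose that $d(\mu,x_n)\to\infty$ and that the direction from $\mu$ to $x_n$ tends to $v$. Then, locally uniformly in $p$, the direction from $p$ to $x_n$ tends to $v_p$ and $d(p,x_n)-d(\mu,x_n)\to b_v(p)$.

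We say that $M$ has \emph{bounded geometry} if $R$, $\nabla R$ and $\nabla^2R$ are bounded, and we assume this for the rest of the subsection. Let $u\in T_pM$ be a unit vector and $P_u$ the projection onto $u^\perp$. Identify the tangent spaces along $\gamma_u$ with $T_pM$ by parallel transport. The Jacobi equation becomes $J''=K_u(t)J$, where $K_u(t)=-R(\cdot,\gamma_u')\gamma_u'$ is positive semidefinite. For $1\le r\le\infty$, define matrix solutions by
\[
V_u(0)=0,\quad V_u'(0)=P_u,\qquad A_{u,r}(0)=P_u,\quad A_{u,r}(r)=0 .
\]
For $r=\infty$, the last condition is replaced by boundedness on $[0,\infty)$.

Lengths of Jacobi fields are convex, so $\abs{V_u(t)e}$ is nondecreasing and $\abs{A_{u,r}(t)e}$ is nonincreasing. We have $\|A_{u,r}'\|\le C$ on $[0,r]$ and $|A_{u,\infty}'e|\le C\abs{A_{u,\infty}e}$. Also, $A_{u,r}\to A_{u,\infty}$ locally uniformly as $r\to\infty$. The matrix $U_{u,r}=-A_{u,r}'(0)$ is symmetric, and the vector field $p\mapsto v_p$ has covariant derivative $-U_{v_p,\infty}$. For a fixed point $x$ and a curve $p(s)$, the vector $y=\log_{p(s)}x$ satisfies
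\begin{equation}\label{eq:hess}
\frac{Dy}{ds}=-H(y)p'(s),\qquad H(ru)=uu^\top+rU_{u,r},
\end{equation}
since $H$ is the Hessian of $\frac12d^2(\cdot,x)$. If $u,v\in T_pM$ are unit vectors, $A''=K_uA$ and $J''=K_vJ$, then
\begin{equation}\label{eq:wr}
(A^\top J'-A'^\top J)'=-A^\top(K_u-K_v)J .
\end{equation}

\begin{lemma}\label{lem:jac}
For $0\le s\le t\le r$,
\begin{equation}\label{eq:green}
\norm{V_u(s)A_{u,r}(t)^\top}\le t .
\end{equation}
For $e\perp u$, the derivative of $K_u(t)$ along the unit sphere has the form
\begin{equation}\label{eq:dK}
\partial_eK_u(t)=\Lambda_0(t)[e]+\Lambda_1(t)[V_u(t)e]+\int_0^t\Lambda_2(t,s)[V_u(s)e]\,ds,
\end{equation}
with uniformly bounded linear maps $\Lambda_i$. The first two derivatives of $K_u(t)$ in $u$ are bounded by $Ce^{Ct}$.
\end{lemma}

\begin{proof}
On $u^\perp$ we have $A^\top V'-A'^\top V=I$, and hence $VA^\top=(V'V^{-1}-A'A^{-1})^{-1}$ for $0<t<r$. Hessian comparison gives $V'V^{-1}\ge1/t$ and $-A'A^{-1}\ge0$. This proves \eqref{eq:green} for $s=t$, and monotonicity of $\abs{V_ue}$ gives the general case.

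The three terms in \eqref{eq:dK} come from differentiating, respectively, the two arguments $u$, the point at which $R$ is evaluated, and the parallel frame. The frame rotates at the rate $\int_0^tR(\gamma_u',V_u(s)e)\,ds$. The last assertion follows by differentiating once more and applying Gronwall's inequality to $V_u$ and $\partial_eV_u$.
\end{proof}

\subsection{Rank and stable manifolds}

A Hadamard manifold of dimension at least two has \emph{rank one} if some geodesic carries no nonzero parallel normal Jacobi field. The next statement combines the rank rigidity theorem \citep{Bal85,BuS,EH} with the splitting theorem of \citet[Section 4]{Ebe}.

\begin{theorem}\label{thm:rank}
If $M$ covers a compact Riemannian manifold, then each non-Euclidean de Rham factor of $M$ is either a symmetric space of noncompact type, or a rank one manifold with a discrete cocompact group of isometries.
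\end{theorem}

We also use the existence and absolute continuity of the stable manifolds associated with a gap in the negative Lyapunov spectrum. See \cite{Pes}, \citet[Chapters 7 and 8]{BP} or \citet[Chapter III]{LQ}.

\begin{theorem}\label{thm:pesin}
Let $f$ be a smooth volume-preserving diffeomorphism of a compact manifold, let $\mathcal G$ be a set of full volume, and let $c>0$. Almost every point that has a Lyapunov exponent below $-c$ lies in a $C^1$ disc $\mathcal D$ of positive dimension with the following properties. The set $\mathcal G\cap\mathcal D$ has positive volume in $\mathcal D$, and $d(f^nx,f^ny)\le C_{\mathcal D}e^{-cn}d(x,y)$ for all $x,y\in\mathcal D$ and $n\ge0$.
\end{theorem}

\section{Explosive Riemannian autoregression}

\subsection{Definition and basic properties}

Fix a point $o\in M$ and a smooth orthonormal frame, which identifies each $T_pM$ with $\R^d$.

\begin{definition}
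An \emph{admissible process} is a process satisfying \eqref{eq:model} for some $\mu\in M$ and $\phi>1$, where the $\varepsilon_n$ are i.i.d., independent of $X_0$ and centred, with a Lebesgue density and a finite second moment.
\end{definition}

The classical representation of an explosive autoregression \citep{And} gives
\begin{equation}\label{eq:rep}
\log_\mu X_n=\phi^nS+Z_n,\qquad S=\log_\mu X_0+\sum_{k\ge1}\phi^{-k}\varepsilon_k,\qquad Z_n=-\sum_{k>n}\phi^{n-k}\varepsilon_k .
\end{equation}
The vector $S$ has a density. Almost surely $\varepsilon_n=o(n)$, and hence $Z_n=o(n)$. If $\varepsilon_n\sim N(0,\Sigma)$, then $\operatorname{Cov}(Z_n,Z_k)=\phi^{-\abs{n-k}}\Sigma/(\phi^2-1)$. In that case $(Z_n)$ is a stationary Markov chain with transitions $z\mapsto N(z/\phi,\Sigma/\phi^2)$.

\begin{definition}
We call $M$ \emph{estimable} if there are Borel maps $\hat\mu_N\colon M^{N+1}\to M$ such that $\hat\mu_N(X_0,\dots,X_N)\to\mu$ almost surely for every admissible process.

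We call $M$ \emph{obstructed} if the following holds for every known $\phi>1$ and every fixed, known law of $X_0$. In the model with noise $N(0,\Sigma)$, $\Sigma$ positive definite, no sequence of estimators converges to $\mu$ in probability for Lebesgue almost every $(\mu,\Sigma)$.
\end{definition}

Being obstructed is a strong form of not being estimable. We can now state the main results.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $M$ be the universal cover of a compact manifold of nonpositive curvature. If $M$ is flat, it is estimable. Otherwise, it is obstructed.
\end{theorem}

\begin{theorem}[Quarter pinching]\label{thm:pinch}\leavevmode
\begin{enumerate}
\item[(a)] Let $M$ have dimension $d\ge2$, bounded geometry and $-\kappa^2\le\sec\le-1$, where $\kappa\ge1$. If $d=2$ or $\kappa<2$, then $M$ is obstructed.
\item[(b)] For every $d\ge3$ there is an estimable $d$-dimensional Hadamard manifold with $-4\le\sec\le-1$ on which every covariant derivative of $R$ is bounded.
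\end{enumerate}
\end{theorem}

\subsection{Estimators}

On any Hadamard manifold, the trajectory determines $\phi$ and a horosphere through $\mu$. Put $r_n=d(o,X_n)$, $N'=\lfloor N/2\rfloor$ and
\[
\hat\phi_N=\frac{r_N}{r_{N-1}},\qquad
\beta_N(p)=\frac1{N'}\sum_{n=1}^{N'}\bigl(d(p,X_n)-\hat\phi_N\,d(p,X_{n-1})\bigr).
\]
Here and below, an estimator is given an arbitrary value when its formula is undefined. This will happen for only finitely many $N$.

\begin{proposition}\label{prop:radial}
For an admissible process, let $v=S/\abs S$. Almost surely, $\hat\phi_N-\phi=O(N\phi^{-N})$, $\beta_N(\mu)=O(N^{-1/3})$, and $\beta_N\to(1-\phi)b_v$ locally uniformly. Moreover, $\R^d$ is estimable.
\end{proposition}

\begin{proof}
The first claim follows from $r_n=\phi^n\abs S+o(n)$. Replacing $\hat\phi_N$ by $\phi$ therefore changes $\beta_N$ by $O(N\phi^{-N/2})$, locally uniformly. By \eqref{eq:rep},
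\[
d(\mu,X_n)-\phi\,d(\mu,X_{n-1})=\inpr v{\varepsilon_n}+O(n^2\phi^{-n}).
\]
The law of the iterated logarithm for $\sum\varepsilon_n$ gives the second claim. The third follows from $d(p,X_n)-d(\mu,X_n)\to b_v(p)$. In $\R^d$, the same replacement shows that $\sum_{n=1}^{N'}(X_n-\hat\phi_NX_{n-1})/(N'(1-\hat\phi_N))\to\mu$ almost surely.
\end{proof}

\section{Non-existence of consistent estimators}

We first reduce the problem to a geometric property of changes of base point. We then give a condition on Jacobi fields that implies this property, and verify it in the two settings of interest.

\subsection{A general criterion}

Fix $\phi>1$. A Borel set $\mathcal B\subset TM$ is \emph{thin} if $\sum_n\vol(\mathcal K\cap\phi^{-n}\mathcal B)<\infty$ for every compact $\mathcal K\subset TM$.

\begin{definition}\label{def:twin}
Let $\mu\ne\mu'$ and $\Psi=\log_{\mu'}\circ\exp_\mu$. Vectors $S\in T_\mu M$ and $S'\in T_{\mu'}M$ are \emph{twins} relative to $\mathcal B$ if there are an invertible matrix $L$ and $\delta>0$ such that
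\[
\abs{\Psi(\phi^nS+z)-\phi^nS'-Lz}+\abs{\log\frac{\abs{\det D\Psi(\phi^nS+z)}}{\abs{\det L}}}\le e^{-\delta n}
\]
for all large $n$ and all $\abs z\le n$ with $\phi^nS+z\notin\mathcal B$. We say that $M$ has the \emph{twin property} if, for each $\phi>1$, there is a thin set relative to which every subset of $TM$ of full volume contains a pair of twins.
\end{definition}

\begin{proposition}\label{prop:twin}
If $M$ has the twin property, then $M$ is obstructed. Furthermore, $M\times M'$ has the twin property for every Hadamard manifold $M'$.
\end{proposition}

\begin{proof}
For deterministic $S\in T_\mu M$, let $Q_{S,\Sigma}$ be the law of $(\exp_\mu(\phi^nS+Z_n))_{n\ge1}$, where $Z$ is the stationary Gaussian chain above. In the Gaussian model, conditioning on $X_0$ and $S$ fixes $Z_0$. The conditional law of $(X_n)_{n\ge1}$ is therefore equivalent to $Q_{S,\Sigma}$. Also, $S$ has a positive density given $X_0$.

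Suppose that $\hat\mu_N$ is consistent for almost every $(\mu,\Sigma)$, and give $(\mu,\Sigma)$ a prior with a positive density. A subsequence of $\hat\mu_N$ then converges to $\mu$ almost surely under the joint law. Fixing a typical value of $X_0$, we obtain a Borel function $f$ of $(X_n)_{n\ge1}$ such that, for almost every $(S,\Sigma)$,
\begin{enumerate}
\item[(i)] $f$ equals the base point of $S$, $Q_{S,\Sigma}$-almost surely.
\end{enumerate}
Next, fix a path $Z_n=o(n)$. Since translations preserve volume, the sets $\{S\in\mathcal K:S+\phi^{-n}Z_n\in\phi^{-n}\mathcal B\}$ have summable volumes. By the Borel--Cantelli lemma and Fubini's theorem, for almost every $(S,\Sigma)$,
\begin{enumerate}
\item[(ii)] almost surely, $\phi^nS+Z_n\notin\mathcal B$ for all large $n$.
\end{enumerate}
The set of $S$ for which (i) and (ii) hold for almost every $\Sigma$ has full volume, so it contains twins $S,S'$. Choose $\Sigma$ such that (i) and (ii) hold at both $(S,\Sigma)$ and $(S',L\Sigma L^\top)$. Denote the corresponding laws by $Q$ and $Q'$.

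Use the coordinates $z_n=\log_\mu X_n-\phi^nS$, and define diffeomorphisms $\psi_n(z)=L^{-1}(\Psi(\phi^nS+z)-\phi^nS')$. The law of $(\psi_n(z_n))$ under $Q'$ is that of $(z_n)$ under $Q$. If $q_N$ is the density of $(Z_1,\dots,Z_N)$, the likelihood ratio of the first $N$ observations is
\[
\frac{q_N(\psi_1(z_1),\dots,\psi_N(z_N))}{q_N(z_1,\dots,z_N)}\prod_{n=1}^N\abs{\det D\psi_n(z_n)}.
\]
Up to a constant, $\log q_N$ is a sum of fixed quadratic forms in $z_1$ and in the vectors $z_n-z_{n-1}/\phi$. By (ii) and Definition~\ref{def:twin}, the increments of the log-likelihood ratio are $O(ne^{-\delta n})$, $Q$-almost surely. The ratio thus has a positive limit $Q$-almost surely. This limit is the density of the absolutely continuous part of $Q'$ with respect to $Q$, so $Q\ll Q'$. Then (i) forces $\mu=\mu'$, a contradiction.

For the product, use the thin set $\mathcal B\times TM'$. A set of full volume has a slice of full volume in some $TM\times\{S_2\}$. Twins $S,S'$ in this slice give twins $(S,S_2)$ and $(S',S_2)$, with matrix $L\oplus I$.
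\end{proof}

\subsection{Bunched Jacobi fields}

In this subsection, $M$ has bounded geometry.

\begin{definition}
Let $v\in T_pM$ be a unit vector. A Jacobi field $J$ along $\gamma_v$ is \emph{bunched}, with constants $C,\delta>0$, if
\begin{gather}
\abs{J(t)}\le Ce^{-\delta t},\qquad\norm{A_{u,r}(t)}\le C(e^{-\delta t}+h^\delta),\label{eq:B1}\\
\norm{A_{u,r}(t)}\,\norm{K_u(t)-K_v(t)}\,\abs{J(t)}\le Che^{-\delta t}\label{eq:B2}
\end{gather}
for all unit vectors $u\in T_pM$, all $1\le r\le\infty$ and all $0\le t\le r$, where $h=\abs{u-v}$. A vector $ru$ of large length $r$ is \emph{tame} if $\norm{A_{u,r}(2\log^4r)}\le r^{-4}$.
\end{definition}

The next lemma is the central estimate. It says that moving the base point along a bunched field acts almost linearly on the fluctuations of the process.

\begin{lemma}\label{lem:exp}
Let $J$ be bunched along $\gamma_v$, and put $F(y)=H(y)J(0)$. There are a matrix $B$ and $\delta'>0$ such that, for large $\rho$ and $\abs z\le\log^2\rho$,
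\[
F(\rho v+z)=-\rho J'(0)+Bz+O(\rho^{-\delta'}).
\]
If $\rho v+z$ is tame, then also $\dv F(\rho v+z)=\tr B+O(\rho^{-\delta'})$. The number $\delta'$, the implied constants and a bound on $\norm B$ depend only on $M$ and the bunching constants.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\begin{proposition}\label{prop:curve}
Let $v(s)$, $s\in[0,1]$, be a $C^1$ curve in $SM$ over a curve $p(s)$ with $p(0)\neq p(1)$, and let $\rho>0$. Assume that
\begin{enumerate}
\item the Jacobi fields $J_s=\partial_s\gamma_{v(s)}$ are bunched, with constants independent of $s$;
\item for all large $n$ and all $\abs z\le n$ with $y=\phi^n\rho v(0)+z\notin\mathcal B$, the vectors $y(s)=\log_{p(s)}\exp_{p(0)}y$ are tame for every $s$.
\end{enumerate}
Then $\rho v(0)$ and $\rho v(1)$ are twins relative to $\mathcal B$.
\end{proposition}

\begin{proof}
Work in a parallel frame along $p(s)$. Let $F_s,B_s$ be given by Lemma~\ref{lem:exp}. The function $s\mapsto B_s$ is bounded, and it is measurable as a pointwise limit of continuous functions. By \eqref{eq:hess}, $\Psi$ is the time-one map of $y'=-F_s(y)$.

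Put $z(s)=y(s)-\phi^n\rho v(s)$. Since $v'(s)=J_s'(0)$, we have $z'=-B_sz+O(\phi^{-\delta'n})$ as long as $\abs{z}\le\log^2(\phi^n\rho)$. Gronwall's inequality gives $\abs{z(s)}\le Cn$, so this holds on all of $[0,1]$ for large $n$. Hence $z(1)=Lz(0)+O(\phi^{-\delta'n})$, where $L$ is the time-one map of $z'=-B_sz$. Finally, Liouville's formula gives
\[
\log\det D\Psi(y)-\log\det L=-\int_0^1\bigl(\dv F_s(y(s))-\tr B_s\bigr)\,ds=O(\phi^{-\delta'n}).\qedhere
\]
\end{proof}

\subsection{Pinched negative curvature}

\begin{proof}[Proof of Theorem~\ref{thm:pinch}(a)]
Comparison gives $\norm{A_{u,r}(t)}\le e^{-t}$ and $\norm{V_u(t)}\le e^{\kappa t}$. All long vectors are therefore tame, and we take $\mathcal B=\emptyset$. We claim that the fields $J=A_{v,\infty}w$ with $\abs w\le1$ are uniformly bunched. Only \eqref{eq:B2} needs proof. If $\kappa<2$, then \eqref{eq:dK} bounds its left-hand side by $Ch(1+t)e^{(\kappa-2)t}$, as required.

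Suppose that $d=2$, and write the metric as $dt^2+f^2d\theta^2$ in polar coordinates at $p$. Then $f=\norm{V_u}$ and $f''=kf$, where $k=-\sec$ satisfies $\abs{\partial_\theta k}\le Cf$. We have $f'\ge f$ and
\[
\bigl(f^2\,\partial_\theta(f'/f)\bigr)'=f^2\,\partial_\theta k .
\]
One integration in $t$ gives $\abs{\partial_\theta(f'/f)}\le Cf$, and a second gives $\abs{\partial_\theta\log f}\le Cf$. That is, $\abs{\partial_\theta(1/f)}\le C$. So if $h\norm{V_v(t)}$ is below a small constant, then $f(t,\cdot)\le2\norm{V_v(t)}$ on the arc from $v$ to $u$, and \eqref{eq:dK} gives
\[
\norm{K_u(t)-K_v(t)}\le Ch(1+t)(1+\norm{V_v(t)}).
\]
Otherwise the same bound holds because the curvature is bounded. By \eqref{eq:green}, $\norm{V_v(t)}\abs{J(t)}\le t$ in dimension two. The left-hand side of \eqref{eq:B2} is thus at most $Ch(1+t)^2e^{-t}$, and the claim follows.

Integrate \eqref{eq:wr} over $[0,\infty)$ with $A=A_{u,\infty}$. By \eqref{eq:B2}, we obtain $\norm{U_{u,\infty}-U_{v,\infty}}\le C\abs{u-v}$. Gronwall's inequality along the segment from $o$ to $p$ now shows that $v\mapsto v_p$ is a bi-Lipschitz map between the unit spheres at $o$ and $p$. In particular, it preserves null sets.

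Let $\mathcal G\subset TM$ have full volume. By Fubini's theorem, there are $\rho>0$ and a unit vector $v$ at $o$ such that $\rho v_p\in\mathcal G$ for almost every $p$. Since $b_v$ is a submersion and $d\ge2$, two distinct such points are joined by a $C^1$ curve $p(s)$ in a level set of $b_v$. The curve $v(s)=v_{p(s)}$ has $J_s=A_{v(s),\infty}p'(s)$. Proposition~\ref{prop:curve} gives twins in $\mathcal G$, and Proposition~\ref{prop:twin} completes the proof.
\end{proof}

\subsection{Manifolds with a compact quotient}

Without pinching, we use only the fastest decaying Jacobi fields. The thin set accounts for geodesics that linger in nearly flat regions.

\begin{proposition}\label{prop:rankone}
A rank one Hadamard manifold with a discrete cocompact group $\Gamma$ of isometries has the twin property.
\end{proposition}

\begin{proof}
The geometry is bounded, and $g^t$ preserves the finite Liouville measure on $\Gamma\backslash SM$.

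\emph{Step 1: a contracting set.} Choose a geodesic segment, of length $\ell$ say, with no nonzero parallel normal Jacobi field. A Jacobi field of constant length is parallel, because $(\abs J^2)''\ge2\abs{J'}^2$. By compactness, there are $q\in(0,1)$ and a nonempty $\Gamma$-invariant open set $O\subset SM$ with the following property. If $u\in O$, then every normal Jacobi field along $\gamma_u$ of nonincreasing length on $[0,\ell]$ satisfies $\abs{J(\ell)}\le q\abs{J(0)}$. Choose $\eta>0$ and a nonempty $\Gamma$-invariant open set $O'$ whose $\eta$-neighbourhood lies in $O$. A \emph{visit} of $u$ is a time $k\ell$, $k\ge1$, with $g^{k\ell}u\in O'$.

Let $\mathcal B$ consist of the vectors $ru$ with $r\ge3$ and $u\in O'$ such that $u$ has fewer than $\log^2r$ visits up to time $\log^4r$. By Kac's lemma, the integral over $\Gamma\backslash O'$ of the time of the $k$th visit is at most $Ck$. For fixed $r$, the vectors $u$ in question therefore have measure at most $C/\log^2r$ in $\Gamma\backslash SM$. Treating vectors shorter than $\phi^{-n/2}$ separately, we get $\vol(\mathcal K\cap\phi^{-n}\mathcal B)=O(n^{-2})$. Thus $\mathcal B$ is thin.

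\emph{Step 2: the curve.} Let $\mathcal G\subset TM$ have full volume. Choose $\rho>0$ such that $\mathcal G_\rho=\{v\in SM:\rho v\in\mathcal G\}$ has full measure. By Birkhoff's theorem, the visits of almost every $v\in O'$ have positive frequency. Hence
\begin{equation}\label{eq:visits}
q^{\#\{\text{visits of $v$ up to time }t\}}\le Ce^{-at}
\end{equation}
for some $a,C>0$ depending on $v$. In particular, $A_{v,\infty}$ decays exponentially. The Lyapunov spectrum of $g^t$ is symmetric, so the top exponent $\lambda(v)$ is positive and $-\lambda(v)$ is also an exponent. We may therefore fix rationals $a,b,c>0$ such that \eqref{eq:visits} and
\[
c<\lambda(v)<b<a+c
\]
hold on a subset of $O'$ of positive measure.

Let $\lambda_m$ be the Birkhoff average of $m^{-1}\log\norm{Dg^m}$ under $g^m$. Then $\lambda_m\ge\lambda$, and $\int\lambda_m\to\int\lambda$ by Kingman's theorem. So $\inf_m\lambda_m=\lambda$ almost everywhere.

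Choose $v\in\mathcal G_\rho$ in the above subset, such that $\lambda_m(v)<b$ for some $m$ and Theorem~\ref{thm:pesin} applies to $g^1$ at $v$. We obtain a $C^1$ curve $v(s)$ from $v$ to another point of $\mathcal G_\rho$ with
\begin{equation}\label{eq:fast}
\abs{J_s(t)}+d(g^tv(s),g^tv)\le Ce^{-ct}.
\end{equation}
If $\Gamma$ has torsion, we apply the theorem to the frame flow instead, and project the curve. This is possible because $\Gamma$ acts freely on the orthonormal frame bundle. The frame flow is an isometric extension of $g^t$, so it has the same nonzero exponents, and the projected endpoints are distinct. In either case, $v(0)$ and $v(1)$ are distinct and asymptotic, so their base points differ.

\emph{Step 3: bunching.} Fix $b'\in(\lambda_m(v),b)$. By uniform continuity of $\log\norm{Dg^m}$, there is $\eta'\in(0,\eta)$ with the following property. If the orbit of $u$ stays within $\eta'$ of that of $v$ during $[t_0,t]$, then $\norm{Dg^t(u)}\le C(t_0)e^{b't}$. By \eqref{eq:fast}, we can choose $t_0$ after which the orbits of all $v(s)$ stay within $\eta'/2$ of that of $v$.

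Let $u$ lie in the same unit sphere as $v(s)$, with $h=\abs{u-v(s)}$, and flow the arc joining them. Until its length first reaches $\eta'/2$, the derivative bound holds on the whole arc, so the length is at most $Che^{b't}$. If $C_0$ is large, the length therefore stays below $\eta'/2$ for $0\le t\le t_*=b^{-1}\log(1/h)-C_0$. During this time, the orbit of $u$ is in $O$ at each visit of $v$ after $t_0$. By \eqref{eq:visits} and \eqref{eq:dK},
\[
\norm{A_{u,r}(t)}\le Ce^{-at},\qquad\norm{K_u(t)-K_{v(s)}(t)}\le Che^{bt}\qquad(t\le t_*).
\]
For $t>t_*$, monotonicity gives $\norm{A_{u,r}(t)}\le Ch^{a/b}$.

Let $\delta=\min\{a,a/b,c,a+c-b\}$. Then \eqref{eq:B1} holds. The left-hand side of \eqref{eq:B2} is at most $Che^{(b-a-c)t}$ for $t\le t_*$. For $t>t_*$, it is at most
\[
Ch^{a/b}e^{-ct}\le Ch^{(a+c-\delta)/b}e^{-\delta t}\le Che^{-\delta t}.
\]
So the fields $J_s$ are uniformly bunched.

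\emph{Step 4: tameness.} Let $y=\phi^n\rho v+z=ru\notin\mathcal B$, with $\abs z\le n$, and write $y(s)=r_su_s$ with $\abs{u_s}=1$. As $n\to\infty$, we have $r_s=r+O(1)$ and $u_s\to v(s)$, uniformly in $s$ and $z$. In particular, $u\in O'$ for large $n$.

Given $\eta''>0$, \eqref{eq:fast} provides a fixed $t_1$ such that $d(\gamma_u(t),\gamma_{u_s}(tr_s/r))<\eta''$ at $t=t_1$ for all large $n$. This distance is convex in $t$ and vanishes at $t=r$, so the bound persists on $[t_1,r]$. Hence $d(\gamma_u(t),\gamma_{u_s}(t))<2\eta''$ on $[t_1,1+\log^4r]$. If $\eta''$ is small, it follows that $d(g^tu,g^tu_s)<\eta$ on $[t_1,\log^4r]$. Since $y\notin\mathcal B$, this interval contains at least $\log^2r-C$ visits of $u$. Therefore
\[
\norm{A_{u_s,r_s}(2\log^4r_s)}\le Cq^{\log^2r}\le r_s^{-4}
\]
for large $n$. By Proposition~\ref{prop:curve}, $\rho v(0)$ and $\rho v(1)$ are twins in $\mathcal G$.
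\end{proof}

The remaining factors in Theorem~\ref{thm:rank} are handled by a direct computation.

\begin{lemma}\label{lem:sym}
Every symmetric space of noncompact type has the twin property.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If $M$ is flat, then $M=\R^d$ and Proposition~\ref{prop:radial} applies. Otherwise $M$ has a non-Euclidean de Rham factor. This factor has the twin property, by Theorem~\ref{thm:rank}, Proposition~\ref{prop:rankone} and Lemma~\ref{lem:sym}. By Proposition~\ref{prop:twin}, $M$ is obstructed.
\end{proof}

\section{Consistent estimation on a quarter-pinched manifold}

We now prove Theorem~\ref{thm:pinch}(b). The metric contains widely separated thin layers. Each layer shears the image of the sphere of directions by an amount that depends on the base point. The shears are small, but enough observations fall between consecutive scales to measure each of them.

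\subsection{The metric}

Let $m=d-1\ge2$, and use coordinates $(t,x)\in\R\times\R^m$. We call $t$ the \emph{height}. For a large constant $T_0$ and $j\ge1$, put
\[
T_j=\exp(T_{j-1}^2),\qquad c_j=e^{-4T_{j-1}},\qquad I_j=[T_j-1,T_j].
\]
Let $i_j,l_j\in\{1,\dots,m\}$ be congruent to $j$ and $j+1$ modulo $m$. Choose smooth functions $\kappa_1,\dots,\kappa_m\colon\R\to[1,4]$, with bounds on their derivatives independent of $T_0$, such that
\begin{itemize}
\item $\kappa_i=9/4$ on $(-\infty,T_0]$ and on every $[T_j-2,T_j]$;
\item on $[T_{j-1}+1,T_j-3]$, $\kappa_{l_j}=4$ and $\kappa_i=1$ for $i\ne l_j$.
\end{itemize}
Let $\alpha_i$ solve $\alpha_i''+(\alpha_i')^2=\kappa_i$, with $\alpha_i(t)=3t/2$ for $t\le T_0$. Then $1<\alpha_i'<2$, so $t\le\alpha_i(t)\le2t$ for $t\ge0$. On the layers $I_j$, the $\alpha_i'$ lie in a fixed compact subinterval of $(1,2)$. Where $\kappa_i$ is constant, $\alpha_i'$ approaches $\sqrt{\kappa_i}$ exponentially fast. Consequently, on $I_j$,
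\begin{equation}\label{eq:alpha}
\alpha_{i_j}\le T_j+T_{j-1}+C,\qquad\alpha_{l_j}\ge2T_j-T_{j-1}-C .
\end{equation}
Put $\omega_j=\exp\alpha_{l_j}(T_j)$, and fix a smooth function $\chi$ supported in $(-1,0)$ with integral one. Define
\[
g=dt^2+\sum_{i=1}^m\frac{dx_i^2}{a_i(t,x)},\qquad
a_i=e^{-2\alpha_i(t)}+\sum_{j:\,i_j=i}\frac{c_j}{\omega_j}\,\chi(t-T_j)\sin(\omega_jx_{l_j}).
\]

\begin{lemma}
For large $T_0$, $g$ is a Hadamard metric with $-4\le\sec\le-1$, every covariant derivative of $R$ is bounded, and $\partial_t\log a_i\le-1$.
\end{lemma}

\begin{proof}
Without the oscillating terms, the metric is complete and its curvature operator is diagonal in the coordinate planes. The curvatures of these planes are $-\kappa_i$ and $-\alpha_i'\alpha_k'$. So $\sec\in[-4,-1]$, and on the layers $\sec$ lies in a fixed compact subinterval of $(-4,-1)$. All derivatives of the $\alpha_i'$ are bounded, and hence so are those of $R$.

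By \eqref{eq:alpha}, the oscillating term on $I_j$ has relative size at most $Cc_je^{2\alpha_{i_j}}/\omega_j\le Ce^{-T_{j-1}}$. In the coordinates $t$ and $e^{\alpha_i(T_j)}x_i$, the unperturbed metric and its inverse are uniformly bounded in each $C^k$ norm on the layer, and the perturbation is $O(e^{-T_{j-1}})$ in each such norm. All the claims follow.
\end{proof}

The ratio two between the growth rates in \eqref{eq:alpha} is what allows $c_j$ to be independent of $T_j$. This is where the whole curvature range $[-4,-1]$ is used.

Along a geodesic with arc length $s$, let $k_i=a_i^{-1}dx_i/ds$ be the horizontal momenta. Let $\mathcal U$ be the set of unit vectors different from $-\partial_t$. For $u\in\mathcal U$ and large $j$, let $\Xi_j(u)$ be the value of $x$ when $\gamma_u$ reaches height $T_{j+1}-1$.

\begin{lemma}\label{lem:ode}
Along $\gamma_u$, $u\in\mathcal U$, the quantities $x$ and $k$ converge to limits $\Xi(u)$ and $k^\infty(u)$ that are continuous in $u$. The following statements hold, with estimates uniform on compact subsets of $\mathcal U$ for large $s$ and $j$.
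\begin{enumerate}
\item[(i)] $t=s+O(1)$ and $\abs{x-\Xi(u)}\le Ce^{-2t}$.
\item[(ii)] $\Xi$ is $C^1$, $D\Xi_j\to D\Xi$, and $\norm{D^2\Xi_j}\le e^{T_{j+1}/10}$. The restriction of $\Xi$ to each punctured unit sphere is a local diffeomorphism.
\item[(iii)] Two vectors with the same $\Xi$ and the same $k^\infty$ are tangent to the same geodesic.
\item[(iv)] With $i=i_j$, $l=l_j$ and $\xi=\Xi(u)$,
\[
D\Xi_j(u)=\bigl(I+c_j\cos(\omega_j\xi_l)\,k_i^\infty(u)\,e_ie_l^\top\bigr)D\Xi_{j-1}(u)+O(c_j^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ode}.
\end{proof}

\subsection{The estimator and its strong consistency}

Let $u_n(p)$ be the unit vector at $p$ pointing to $X_n$, or zero if $p=X_n$. Recall that $r_n=d(o,X_n)$. Define the windows $W_j=\{1\le n\le N:T_{j+1}/2\le\log r_n\le T_{j+1}\}$. For $e\in T_pM$, put
\[
\hat\nu_j(p,e)=\frac1{\abs{W_j}}\sum_{n\in W_j}r_n\abs{\inpr e{u_n(p)-u_{n-1}(p)}},\qquad
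\Delta_j(p)=\max_{\abs e\le1}\abs{\hat\nu_j(p,e)-\hat\nu_{j-1}(p,e)}.
\]
Thus $\Delta_j(p)$ measures how the spread of the angular residuals at $p$ changes between two windows. Let $j_N$ be the largest $j$ with $T_{j+1}\le\log r_N$, and set
\[
\mathcal C_N(p)=\abs{\beta_N(p)}+\sum_{j=j_N-m+1}^{j_N}\frac{j^2\Delta_j(p)}{c_j}+\frac{d(o,p)}{j_N}.
\]
Fix a dense sequence in $M$. Let $\hat\mu_N$ be its first member at which $\mathcal C_N$ is within $1/j_N$ of the infimum over the sequence. This is a Borel function of $X_0,\dots,X_N$ that uses neither $\phi$ nor the noise law.

\begin{proof}[Proof of Theorem~\ref{thm:pinch}(b)]
Consider an admissible process, and let $v=S/\abs S$. Since $S$ has a density, $v\in\mathcal U$ almost surely, and $\xi=\Xi(v)$ has a density by Lemma~\ref{lem:ode}(ii). The Borel--Cantelli lemma for Lebesgue measure on bounded boxes shows that, almost surely,
\begin{equation}\label{eq:cos}
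\abs{\cos(\omega_j\xi_{l_j})}\ge j^{-2}\quad\text{for all large }j .
\end{equation}
The function $\nu(e)=E\abs{\inpr e{\varepsilon_1}}$ is a norm. With $\sigma=1/(d+3)$, almost surely
\begin{equation}\label{eq:lln}
\sup_{\abs e\le1}\Bigl|\sum_{n\le N}\bigl(\abs{\inpr e{\varepsilon_n}}-\nu(e)\bigr)\Bigr|=O(N^{1-\sigma}).
\end{equation}
Indeed, apply Kolmogorov's maximal inequality on a net of mesh $N^{-\sigma}$. The probability that some partial sum exceeds $N^{1-\sigma}$ is $O(N^{\sigma d+2\sigma-1})$, which is summable over dyadic $N$. Passing from the net to the ball costs $O(N^{1-\sigma})$, by the strong law.

Fix a trajectory for which these statements, $Z_n=o(n)$ and Proposition~\ref{prop:radial} hold. Constants may now depend on the trajectory, and all estimates are locally uniform in $p$. The sequence $r_n$ is eventually increasing. So for large $N$, each window used by $\mathcal C_N$ is an interval of integers whose length and endpoints are of order $T_{j+1}$.

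\emph{Step 1: the residuals.} The height is $1$-Lipschitz and tends to $+\infty$ along $\gamma_v$. It does so along every asymptotic ray, and so $v_p\in\mathcal U$. Also $u_n(p)\to v_p$. The geodesics with initial vectors $u_n(p)$ and $u_n(\mu)$ meet at $X_n$, so Lemma~\ref{lem:ode}(i) gives
\begin{equation}\label{eq:meet}
\Xi(u_n(p))=\Xi(u_n(\mu))+O(e^{-2r_n}),\qquad\Xi(v_p)=\xi .
\end{equation}
By \eqref{eq:rep}, $u_n(\mu)=v+P_vZ_n/(\phi^n\abs S)+O(n^2/r_n^2)$. Since $Z_n-\phi Z_{n-1}=\varepsilon_n$,
\[
r_n(u_n(\mu)-u_{n-1}(\mu))=P_v\varepsilon_n+O(n^2/r_n).
\]
Moreover, \eqref{eq:meet} and Lemma~\ref{lem:ode}(ii) give $u_n(p)-v_p=O(n/r_n)$.

Let $D_j(p)\colon v_p^\perp\to\R^m$ be the derivative of $\Xi_j$ along the unit sphere at $v_p$. For large $j$, these maps and their inverses are bounded. For $n\in W_j$, we have $\Xi-\Xi_j=O(r_n^{-2})$ and $\norm{D^2\Xi_j}\le r_n^{1/5}$. Subtract \eqref{eq:meet} for $n-1$ from \eqref{eq:meet} for $n$, and expand $\Xi_j$ about $v_p$ and $v$. This gives
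\[
r_n(u_n(p)-u_{n-1}(p))=G_j(p)\varepsilon_n+O(r_n^{-1/2}),\qquad G_j(p)=D_j(p)^{-1}D_j(\mu)P_v .
\]
By \eqref{eq:lln}, $\hat\nu_j(p,e)=\nu(G_j(p)^\top e)+O(T_{j+1}^{-\sigma})$ for $\abs e\le1$. As $T_j^{-\sigma}=O(c_j^2)$,
\begin{equation}\label{eq:Delta}
\Delta_j(p)=\max_{\abs e\le1}\abs{\nu(G_j(p)^\top e)-\nu(G_{j-1}(p)^\top e)}+O(c_j^2).
\end{equation}
In particular, $\Delta_j(\mu)=O(c_j^2)$, because $G_j(\mu)=P_v$ for every $j$.

\emph{Step 2: detecting the shear.} Write $i=i_j$ and $l=l_j$. By Lemma~\ref{lem:ode}(iv),
\[
G_j(p)=D_{j-1}(p)^{-1}(I+\vartheta e_ie_l^\top)D_{j-1}(\mu)P_v+O(c_j^2),
\]
where $\vartheta=c_j\cos(\omega_j\xi_l)(k_i^\infty(v)-k_i^\infty(v_p))$. The norms $\norm f_*=\nu(D_{j-1}(\mu)^\top f)$ on $\R^m$ are uniformly equivalent to the Euclidean norm. The $n$th power of $I+\vartheta e_le_i^\top$ is $I+n\vartheta e_le_i^\top$, whose operator norm for $\norm\cdot_*$ exceeds $3$ once $n\ge C/\abs\vartheta$. The operator norm of $I+\vartheta e_le_i^\top$ is therefore at least $1+\abs\vartheta/C$.

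As $e$ ranges over the unit ball, $(D_{j-1}(p)^{-1})^\top e$ covers a ball of fixed radius. Hence \eqref{eq:Delta} gives $\Delta_j(p)\ge\abs\vartheta/C-Cc_j^2$. By \eqref{eq:cos},
\begin{equation}\label{eq:detect}
j^2\Delta_j(p)/c_j\ge C^{-1}\bigl|k_{i_j}^\infty(v_p)-k_{i_j}^\infty(v)\bigr|-Cj^2c_j .
\end{equation}

\emph{Step 3: conclusion.} We have $j_N\to\infty$ and $T_{j_N+1}=O(N)$. By Step 1 and Proposition~\ref{prop:radial}, the first two terms of $\mathcal C_N(\mu)$ are $o(1/j_N)$. Since $\mathcal C_N$ is continuous at $\mu$, it follows that $\mathcal C_N(\hat\mu_N)\le(d(o,\mu)+2)/j_N$ for large $N$. Thus $\hat\mu_N$ is bounded, and the first two terms of $\mathcal C_N(\hat\mu_N)$ tend to zero.

Let $p$ be a limit point of $\hat\mu_N$. Any $m$ consecutive indices $i_j$ cover $\{1,\dots,m\}$, so \eqref{eq:detect} gives $k^\infty(v_p)=k^\infty(v)$. By \eqref{eq:meet} and Lemma~\ref{lem:ode}(iii), $p$ lies on the complete geodesic $\gamma_v$. Proposition~\ref{prop:radial} gives $b_v(p)=0$. Hence $p=\mu$.
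\end{proof}

\section{Conclusions and future work}

For $\phi>1$ and unknown noise law, the existence of a consistent estimator of the reference point characterises Euclidean space among Hadamard manifolds that cover a compact manifold. In pinched negative curvature with bounded geometry, estimation first becomes possible in dimension three and at pinching exactly one quarter.

Several questions remain. The impossibility proofs replace $\Sigma$ by $L\Sigma L^\top$, so they do not settle the case of known noise covariance. The estimator of Section~5 is designed to prove existence and needs extremely long trajectories; the best rate attainable for a given $\kappa\ge2$ is not determined here. We have also not treated the unit root, negative explosive coefficients, or operator-valued coefficients.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

\begin{proof}
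Since $J$ decays, it is normal, and $J=A_{v,\infty}w$ with $w=J(0)$. Write $y=\rho v+z=ru$ and $A=A_{u,r}$. Then $h=\abs{u-v}=O(r^{-1}\log^2r)$. Call a quantity \emph{negligible} if it is $O(r^{-\delta'})$ for some $\delta'>0$. Multiplication by powers of $\log r$ preserves this property.

\emph{Step 1: short times.} By Lemma~\ref{lem:jac}, for small $\sigma_1>0$ we have $\norm{K_u-K_v}\le r^{-1/2}$ on $[0,\sigma_1\log r]$. Integrate \eqref{eq:wr} for $A$ and $A_{v,\infty}$ over this interval. The term at the right endpoint is negligible by \eqref{eq:B1}. The term at $0$ is $U_{u,r}P_v-P_uU_{v,\infty}=U_{u,r}-U_{v,\infty}+O(h)$. Thus $A$ and $A_{v,\infty}$ have negligibly different initial data. By Gronwall's inequality, $\norm{A(t)-A_{v,\infty}(t)}\le Cr^{-\delta_1}e^{Ct}$ on this interval, for some $\delta_1>0$.

Put $\tau=\sigma_2\log r$. We take $\sigma_2\in(0,\sigma_1)$ so small that $(r^{-\delta_1}+h)e^{C\tau}$ is negligible for the finitely many constants $C$ arising below.

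\emph{Step 2: the expansion of $F$.} Integrating \eqref{eq:wr} for $A$ and $J$ over $[0,r]$ gives
\begin{equation}\label{eq:U}
U_{u,r}w=-P_uJ'(0)+\int_0^rA^\top(K_u-K_v)J\,dt-A'(r)^\top J(r).
\end{equation}
The last term is $O(e^{-\delta r})$. For $e\perp v$, define
\[
B_0e=\int_0^\infty A_{v,\infty}^\top(\partial_eK_v)J\,dt .
\]
Dividing \eqref{eq:B2} by $h$, letting $u\to v$ and then $r\to\infty$, we see that this integrand is at most $C\abs ee^{-\delta t}$.

Compare the integral in \eqref{eq:U} with $B_0P_vu$. Beyond time $\tau$, both integrals are $O(he^{-\delta\tau})$. On $[0,\tau]$, Step 1 and Taylor's formula show that their integrands differ by at most $Ch(r^{-\delta_1}+h)e^{Ct}$. So $r$ times the difference is negligible.

Now $rP_vu=P_vz$ and $rP_uJ'(0)=rJ'(0)-\inpr z{J'(0)}u$. Also, $\inpr uw$ and $r-\rho-\inpr zv$ are negligible. Substituting into \eqref{eq:hess} proves the first assertion, with
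\[
Bz=B_0P_vz+\inpr z{J'(0)}v-\inpr zvJ'(0).
\]

\emph{Step 3: the divergence.} Complete $u$ to an orthonormal basis by $e_1,\dots,e_{d-1}$. Differentiating $H(y)y=y$ gives $DH[e]u=(e-He)/r$. This is bounded for $\abs e=1$ and vanishes for $e=u$. Since $DH[e]$ is symmetric and $\inpr uw=O(h)$,
\[
\dv F(y)=\sum_{i<d}\inpr{e_i}{(\partial_{e_i}U_{u,r})P_uw}+O(h).
\]
Integrate \eqref{eq:wr} for $A_{u',r}$ and $A$, and differentiate at $u'=u$. This gives $P_u(\partial_eU_{u,r})P_u=\int_0^rA^\top(\partial_eK_u)A\,dt$. Hence
\[
\dv F(y)=\int_0^r\mathcal I_{u,r}\,dt+O(h),\qquad
\mathcal I_{u,r}=\sum_{i<d}\inpr{Ae_i}{(\partial_{e_i}K_u)Aw}.
\]
Similarly, $\tr B=\tr(B_0P_v)=\int_0^\infty\mathcal I_{v,\infty}\,dt$.

Insert \eqref{eq:dK} into $\mathcal I_{u,r}$. The growing fields $V_u(s)e_i$ enter only through the sum
\[
\sum_{i<d}(V_u(s)e_i)(A(t)e_i)^\top=V_u(s)A(t)^\top,
\]
which is controlled by \eqref{eq:green}. Therefore $\abs{\mathcal I_{u,r}(t)}\le C(1+t^2)\norm{A(t)}$, and likewise for $\mathcal I_{v,\infty}$.

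By Step 1 and Lemma~\ref{lem:jac}, the integrals of $\mathcal I_{u,r}$ and $\mathcal I_{v,\infty}$ over $[0,\tau]$ differ negligibly. By \eqref{eq:B1}, the integral of $\mathcal I_{v,\infty}$ beyond $\tau$ is negligible, and so is that of $\mathcal I_{u,r}$ over $[\tau,2\log^4r]$. If $y$ is tame, the remaining integral is $O(r^3\cdot r^{-4})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

\begin{proof}
We take $\mathcal B=\emptyset$ and use standard structure theory \citep{Hel}. Write $M=\mathsf G/\mathsf K$ with base point $o$, Iwasawa decomposition $\mathsf G=\mathsf{KAN}$, and open Weyl chamber $\mathfrak a^+\subset T_oM$. Fix $n_0\in\mathsf N\setminus\{1\}$. The map $(g,\zeta)\mapsto g_*\zeta$ from $\mathsf G\times\mathfrak a^+$ to $TM$ is a submersion, and right translation by $n_0$ preserves null sets. Every set of full volume therefore contains a pair $g_*\zeta$, $(gn_0)_*\zeta$. These vectors have distinct base points, and we show that they are twins. After identifying their tangent spaces with $T_oM$, both equal $\zeta$, and $\Psi(y)=\log_o(n_0^{-1}\exp_oy)$.

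In a narrow cone about $\zeta$, write $y=\Ad(k)\zeta_1$ with $\zeta_1\in\mathfrak a^+$. Here $k\in\mathsf K$ is a smooth function of $y/\abs y$ that equals $1$ at $\zeta$. Decompose $n_0^{-1}k=k'e^an'$. Then
\[
n_0^{-1}\exp_oy=k'e^{\zeta_1+a}\,(e^{-\zeta_1}n'e^{\zeta_1})\,o .
\]
The bracket is within $O(e^{-c\abs y})$ of the identity, for some $c>0$. Since $\log_o$ is $1$-Lipschitz,
\begin{equation}\label{eq:sym}
\Psi(y)=\Ad(k')(\zeta_1+a)+O(e^{-c\abs y}).
\end{equation}
The map $\Pi(y)=\Ad(k')\zeta_1$ is smooth, is homogeneous of degree one, and fixes $\zeta$. The function $a$ is smooth, is homogeneous of degree zero, and vanishes at $\zeta$. Hence, for $\abs z=O(\log\rho)$,
\[
\Psi(\rho\zeta+z)=\rho\zeta+Lz+O\bigl((1+\abs z^2)/\rho\bigr),\qquad L=D\Pi(\zeta).
\]
In polar coordinates, $\Pi$ is the identity on $\mathfrak a^+$ times the action of $n_0^{-1}$ on the flag manifold. The derivative of this action at its base point is induced by the unipotent map $\Ad(n_0^{-1})$. So $\det L=1$.

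Finally, $\abs{\det D\Psi(y)}=\Theta(y)/\Theta(\Psi(y))$, where
\[
\Theta(\Ad(k)\zeta_1)=\prod_{\alpha>0}\Bigl(\frac{\sinh\alpha(\zeta_1)}{\alpha(\zeta_1)}\Bigr)^{m_\alpha}
\]
is the Jacobian of $\exp_o$ and $m_\alpha$ are the root multiplicities. The function $\log\Theta$ is Lipschitz and $\mathsf K$-invariant. By \eqref{eq:sym}, $\log\abs{\det D\Psi(\rho\zeta+z)}=O((1+\abs z)/\rho)$. Taking $\rho=\phi^n$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ode}}\label{app:ode}

\begin{proof}
Fix a compact subset of $\mathcal U$, and let $a=\operatorname{diag}(a_i)$. The vertical speed $\tau=dt/ds$ satisfies
\[
\frac{d\tau}{ds}=-\frac12\inpr{(\partial_ta)k}k\ge\frac12(1-\tau^2).
\]
So $\tau\to1$ exponentially fast, and $t=s+O(1)$. For large $j_0$, all the geodesics considered start below height $T_{j_0}$ and have $\tau\ge1/2$ from that height onwards. With $t$ as parameter, Hamilton's equations become
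\begin{equation}\label{eq:ham}
x'=\frac{ak}\tau,\qquad k'=-\frac{\partial_x\inpr{ak}k}{2\tau},\qquad\tau=(1-\inpr{ak}k)^{1/2}.
\end{equation}

The momentum is constant outside the layers. On $I_j$ only $k_{l_j}$ changes, and by at most $Cc_jk_{i_j}^2$. At height $T_{j_0}$ we have $\abs k\le e^{2T_{j_0}}$, while $\sum_{j>j_0}c_j\le2e^{-4T_{j_0}}$. If $j_0$ is large, induction gives $\abs k\le2e^{2T_{j_0}}$ at all greater heights. Hence $k$ converges uniformly, with $k=k^\infty+O(c_j)$ for $t\ge T_{j-1}$. Since $\norm a\le Ce^{-2t}$, statement (i) and the continuity of the limits follow.

Let $(\delta x,\delta k)$ be a solution of the linearisation of \eqref{eq:ham}, or the difference of two solutions of \eqref{eq:ham}. Put $\bar c=\sum_jc_j1_{I_j}$, an integrable function that tends to zero. As $\omega_j\le e^{2T_j}$, for large $t$ we have
\begin{equation}\label{eq:lin}
\abs{\delta x'}\le C_1(e^{-2t}\abs{\delta k}+\bar c\abs{\delta x}),\qquad
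\abs{\delta k'}\le C_1\bar c\,(\abs{\delta k}+e^{2t}\abs{\delta x}).
\end{equation}
Let $\pi=e^{-2t}\abs{\delta k}$ and $\mathcal N=\abs{\delta x}+C_1\pi$. Then $\pi'\le-2\pi+C\bar c\,\mathcal N$ and $\mathcal N'\le C\bar c\,\mathcal N$ almost everywhere. Thus $\mathcal N(t')\le2\mathcal N(t)$ for large $t\le t'$. It follows that $\pi\to0$ and $2\int_t^\infty\pi\le\pi(t)+o(1)\mathcal N(t)$. So $\delta x$ converges, and
\begin{equation}\label{eq:tail}
\abs{\delta x(\infty)-\delta x(t)}\le C\pi(t)+o(1)\mathcal N(t).
\end{equation}
The convergence is uniform for bounded initial variations. Hence $\Xi$ is $C^1$ and $D\Xi_j\to D\Xi$.

Suppose that $\delta x(\infty)=0$. Then \eqref{eq:tail} gives $\abs{\delta x}\le Ce^{-2t}\abs{\delta k}$ for large $t$, and \eqref{eq:lin} gives $\abs{\delta k'}\le C\bar c\abs{\delta k}$. If also $\delta k(\infty)=0$, then $\delta k$ and $\delta x$ vanish for large $t$, which proves (iii). In any case $\delta k$ is bounded, so $\delta x=O(e^{-2t})$ has bounded Riemannian length. For a variation $e\perp u$ within a unit sphere, the normal component of $\delta x$ is the Jacobi field $V_ue$, which is unbounded unless $e=0$. This proves that $\Xi$ is a local diffeomorphism on each punctured sphere.

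The first two derivatives of the right-hand side of \eqref{eq:ham} in $(x,k)$ are $O(e^{-2t})$ outside the layers and $O(e^{4T_j})$ on $I_j$. Gronwall's inequality gives $\norm{D^2\Xi_j}\le\exp(Ce^{4T_j})\le e^{T_{j+1}/10}$ for large $j$. This completes (ii).

For (iv), consider a unit variation of $u$ and heights $t\in[T_j-1,T_{j+1}-1]$. Both $\delta x$ and $\pi$ are bounded. The components of $\delta k$ other than $\delta k_l$ have not changed since height $T_{j-1}$, so they are $O(e^{2T_{j-1}})$. The component $\delta k_l$ is constant after height $T_j$, so it is $O(e^{2T_j})$. Moreover, $a_l\le C\omega_j^{-2}e^{-2(t-T_j)}$. By \eqref{eq:alpha}, it follows that $a\,\delta k=O(e^{2T_{j-1}-2t})$.

The variation of $1/\tau$ is therefore bounded, while $ak$ and $1-\tau$ are $O(e^{-2t})$. Linearising the first equation of \eqref{eq:ham} gives
\[
\delta x'=c_j\chi(t-T_j)\cos(\omega_jx_l)\,k_i\,\delta x_l\,e_i+O(e^{2T_{j-1}-2t}).
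\]
The error term has integral $O(e^{-T_j})=O(c_j^2)$. Since $i\ne l$, the component $\delta x_l$ is constant up to $O(c_j^2)$. On $I_j$ we also have $k_i=k_i^\infty+O(c_j)$ and $x_l-\xi_l=O(\omega_j^{-2}+e^{-2T_{j+1}})$. The latter gives $\cos(\omega_jx_l)=\cos(\omega_j\xi_l)+O(c_j)$. Integrating from $T_j-1$ to $T_{j+1}-1$ proves (iv).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abuqrais(2026)]{Abu} Abuqrais, M. (2026). Central limit theorems for sample Fr\'echet means of manifold-valued Markov chains. arXiv:2609.23258.

\bibitem[Abuqrais and Pigoli(2026)]{AP} Abuqrais, M. and Pigoli, D. (2026). Autoregressive processes on Riemannian manifolds. arXiv:2606.24771.

\bibitem[Anderson(1959)]{And} Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.}, 30:676--687.

\bibitem[Ballmann(1985)]{Bal85} Ballmann, W. (1985). Nonpositively curved manifolds of higher rank. \emph{Ann. of Math.}, 122:597--609.

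\bibitem[Ballmann(1995)]{Bal95} Ballmann, W. (1995). \emph{Lectures on Spaces of Nonpositive Curvature}. Birkh\"auser.

\bibitem[Barreira and Pesin(2007)]{BP} Barreira, L. and Pesin, Ya. (2007). \emph{Nonuniform Hyperbolicity}. Cambridge University Press.

\bibitem[Blumensaat(2026)]{Blu} Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

\bibitem[Bult\'e and S{\o}rensen(2024)]{BS} Bult\'e, M. and S{\o}rensen, H. (2024). An autoregressive model for time series of random objects. arXiv:2405.03778.

\bibitem[Burns and Spatzier(1987)]{BuS} Burns, K. and Spatzier, R. (1987). Manifolds of nonpositive curvature and their buildings. \emph{Publ. Math. IH\'ES}, 65:35--59.

\bibitem[Doob(1949)]{Doob} Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS.

\bibitem[Eberlein(1982)]{Ebe} Eberlein, P. (1982). Isometry groups of simply connected manifolds of nonpositive curvature II. \emph{Acta Math.}, 149:41--69.

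\bibitem[Eberlein and Heber(1990)]{EH} Eberlein, P. and Heber, J. (1990). A differential geometric characterization of symmetric spaces of higher rank. \emph{Publ. Math. IH\'ES}, 71:33--44.

\bibitem[Fiori(2014)]{Fiori} Fiori, S. (2014). Auto-regressive moving-average discrete-time dynamical systems and autocorrelation functions on real-valued Riemannian matrix manifolds. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 19(9).

\bibitem[Hasselblatt(1994)]{Has} Hasselblatt, B. (1994). Regularity of the Anosov splitting and of horospheric foliations. \emph{Ergodic Theory Dynam. Systems}, 14:645--666.

\bibitem[Heintze and Im Hof(1977)]{HI} Heintze, E. and Im Hof, H.-C. (1977). Geometry of horospheres. \emph{J. Differential Geom.}, 12:481--491.

\bibitem[Helgason(1984)]{Hel} Helgason, S. (1984). \emph{Groups and Geometric Analysis}. Academic Press.

\bibitem[Hirsch and Pugh(1975)]{HP} Hirsch, M. W. and Pugh, C. C. (1975). Smoothness of horocycle foliations. \emph{J. Differential Geom.}, 10:225--238.

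\bibitem[Kakutani(1948)]{Kak} Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224.

\bibitem[Liu and Qian(1995)]{LQ} Liu, P.-D. and Qian, M. (1995). \emph{Smooth Ergodic Theory of Random Dynamical Systems}. Lecture Notes in Mathematics 1606. Springer.

\bibitem[Nielsen(2005)]{Nie} Nielsen, B. (2005). Strong consistency results for least squares estimators in general vector autoregressions with deterministic terms. \emph{Econometric Theory}, 21:534--561.

\bibitem[Pesin(1976)]{Pes} Pesin, Ya. B. (1976). Families of invariant manifolds corresponding to nonzero characteristic exponents. \emph{Math. USSR-Izv.}, 10:1261--1305.

\bibitem[Zhu and M\"uller(2024)]{ZM} Zhu, C. and M\"uller, H.-G. (2024). Spherical autoregressive models, with application to distributional and compositional time series. \emph{J. Econometrics}, 239(2):105389.

\end{thebibliography}
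\end{document}
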